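# A worst-case study of the bias of nearest neighbor imputation

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $K$-nearest neighbor imputation for the mean of a response that is missing at random, with a covariate on the unit cube of dimension $d\ge2$. Let the covariate density be bounded above and below and $\gamma$-Hölder, the propensity score be bounded below and $\beta$-Hölder, and the regression function have smoothness $\alpha$, where $0\le\beta,\gamma\le1\le\alpha\le2$. For small $K/n$, the largest bias is shown to have the exact order $(K/n)^{s/d}$, where

$$s=\min\{\alpha+\eta,\ 1+\beta+\gamma,\ 1+3\eta,\ 2\},\qquad \eta=\min(\beta,\gamma),$$

apart from a logarithmic factor in a borderline case with $s=2$. When $s<2$, rank weights of bounded variation cannot reduce this order, even if negative weights are allowed. For fixed $K$, three covariates, $\alpha=2$ and $\beta=1$, the bias is uniformly $o(n^{-1/2})$ exactly when $\gamma>1/6$. Below this threshold, a single population is constructed in which the regression is linear, the responses are missing completely at random, and the estimator is not root-$n$ consistent.

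**Keywords** Bias · Covariate density · Lower bound · Matching · Missing at random · Nearest neighbor imputation

## 1 Introduction

Nearest neighbor (NN) imputation replaces a missing response by the responses of similar sample units (Cheng 1994; Chen and Shao 2000). Its neighborhoods widen where data are sparse, and it is therefore regarded as insensitive to the covariate distribution and to the missing pattern. This study measures the extent of that insensitivity.

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be a random sample in which $Y_i$ is recorded only when $\delta_i=1$. The covariate has density $f$ on $Q=[0,1]^d$, and the responses are missing at random,

$$P(\delta=1\mid X,Y)=p(X).\tag{1.1}$$

Write $m(x)=E(Y\mid X=x)$ and $\mu=EY$. Let $i(k)$ denote the $k$th nearest respondent to unit $i$ in Euclidean distance. A rank-weighted NN estimator of $\mu$ is

$$\mu_w=\frac1n\sum_{i=1}^n\Big\{\delta_iY_i+(1-\delta_i)\sum_{k=1}^Kw_kY_{i(k)}\Big\}.\tag{1.2}$$

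The weights are nonrandom real numbers, possibly depending on $n$. They have bounded variation in the sense that, for a constant $A$ and with $w_{K+1}=0$,

$$\sum_{k=1}^Kw_k=1,\qquad K\sum_{k=1}^K|w_k-w_{k+1}|\le A.\tag{1.3}$$

The choice $w_k=1/K$ gives the usual estimator $\mu_{NN}$, with $A=1$. Condition (1.3) also covers decreasing nonnegative weights with $w_1\le A/K$, and every fixed real vector with sum one. Negative weights are of interest because they can cancel bias terms in smooth problems (Samworth 2012).

The bias of $\mu_w$ is the expectation of the matching discrepancy

$$T_n=\frac1n\sum_{i=1}^n(1-\delta_i)\sum_{k=1}^Kw_k\{m(X_{i(k)})-m(X_i)\}.\tag{1.4}$$

When there are fewer than $k$ respondents, $Y_{i(k)}$ and $m(X_{i(k)})$ are read as zero.

Ning and Cheng (2010, Theorem 1) stated root-$n$ normality of $\mu_{NN}$ for a multivariate covariate. They assumed differentiability of $m$, $p$ and the conditional variance, with no condition on $f$. Their argument takes $T_n$ to be $o_p(n^{-1/2})$. They also raised the possibility of an improvement by unequal weights.

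The same term has been studied for matching estimators of treatment effects. For fixed $K$, Abadie and Imbens (2006) bounded it by $O_p(n^{-1/d})$, and showed that its mean can have order $n^{-2/d}$ in smooth models. Their central limit theorem and that of Chen and Han (2026) subtract the discrepancy, while Lin et al. (2023) correct it by regression. Viel et al. (2025) obtained the rate $(K/n)^{2/d}$ for $d\ge2$ on general domains, assuming a twice continuously differentiable regression function and Lipschitz densities. Viel (2026) treats unbounded supports. The conditional lower bounds of Armstrong and Kolesár (2021) concern a different question, since the unfavorable regression function may there depend on the observed covariates. These results do not determine whether the unconditional bias can reach the order $n^{-1/d}$, or how much smoothness the faster rate requires.

The present study has two aims. The first is to find the worst-case order of the bias. Section 2 shows that, for $\alpha=2$ and $\beta=1$, the rate $(K/n)^{2/d}$ holds if and only if the density has Hölder exponent at least $1/3$, and that $(K/n)^{1/d}$ is attained when the density is merely bounded above and below. The second aim is to exhibit the populations responsible. Section 3 describes least favorable cases, which depend on $n$. Section 4 gives fixed populations that satisfy the assumptions of Ning and Cheng but not their conclusion. All proofs are in the Appendix.

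## 2 Bias of nearest neighbor imputation

Fix $d\ge2$, $B\ge4$, $1\le\alpha\le2$ and $0\le\beta,\gamma\le1$. A function $\varphi$ is $a$-Hölder with constant $B$ if $|\varphi(x)-\varphi(y)|\le B|x-y|^a$ for $x\neq y$. The exponent $a=0$ requires no continuity. Let $\mathcal P$ be the class of populations satisfying (1.1) and the following conditions, with all Hölder constants equal to $B$.

1. The density $f$ is $\gamma$-Hölder, and $1/B\le f\le B$ on $Q$.
2. The propensity score $p$ is $\beta$-Hölder, and $p\ge1/B$ on $Q$.
3. The function $m$ extends to a continuously differentiable function on $\mathbb R^d$ such that $|m(0)|\le B$, $|\nabla m|\le B$, and $\nabla m$ is $(\alpha-1)$-Hölder. Also, $\operatorname{Var}(Y\mid X)\le B$.

Put $h=(K/n)^{1/d}$, $\eta=\min(\beta,\gamma)$, and

$$t=\min\{\alpha+\eta,\ 1+\beta+\gamma\},\qquad s=\min\{t,\ 1+3\eta,\ 2\}.\tag{2.1}$$

The exponents are called *borderline* if $t=2$ and $1/3\le\eta<1$. Throughout, $c$, $C$, $h_0$ and the constants in $O(\cdot)$ are positive and depend only on $d,\alpha,\beta,\gamma,A,B$.

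**Theorem 1** *Assume* (1.3) *and $h\le h_0$. Then*

$$\sup_{\mathcal P}|E\mu_w-\mu|\le Ch^s,\tag{2.2}$$

*with an additional factor $\log(1/h)$ for borderline exponents. If $s<2$, or if $w_1\ge\dots\ge w_K\ge0$, then also*

$$\sup_{\mathcal P}|E\mu_w-\mu|\ge ch^s.\tag{2.3}$$

The term $1+3\eta$ does not involve $\alpha$. It arises even for a linear regression function, when one of $f$ and $p$ is constant. An oscillation of size $\epsilon$ in the other function displaces the neighbors by an amount of order $\epsilon h$. After averaging over the nonrespondents, the terms in $\epsilon$ and $\epsilon^2$ cancel, but the term in $\epsilon^3$ need not.

The next result converts Theorem 1 into a statement on the mean squared error. Variance bounds of this type are familiar from the matching literature, and a short proof covering (1.3) is included.

**Theorem 2** *Assume* (1.3) *and $h\le h_0$. Uniformly over $\mathcal P$,*

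$$\operatorname{Var}(T_n)\le Ch^2/n,\qquad \operatorname{Var}(\mu_w)\le C/n.\tag{2.4}$$

*For equal weights and exponents that are not borderline,*

$$\sup_{\mathcal P}E(\mu_{NN}-\mu)^2\asymp\frac1n+\Big(\frac Kn\Big)^{2s/d}.\tag{2.5}$$

*For equal weights and fixed $K$, whether or not the exponents are borderline, $\sup_{\mathcal P}nET_n^2\to0$ if and only if $s>d/2$.*

The last assertion says exactly when the discrepancy can be ignored uniformly over $\mathcal P$. With two covariates the condition is $\eta>0$, and with four or more it never holds. Table 1 lists some consequences for three covariates.

**Table 1** Bias exponents, and thresholds for $\mu_{NN}$ with fixed $K$ and $d=3$

| Smoothness | Exponent $s$ | Discrepancy uniformly negligible exactly when |
|---|---|---|
| $\alpha=2,\ \beta=1$ | $\min(1+3\gamma,2)$ | $\gamma>1/6$ |
| $\alpha=2,\ \gamma=1$ | $\min(1+3\beta,2)$ | $\beta>1/6$ |
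| $\alpha=2,\ \beta=\gamma$ | $\min(1+2\gamma,2)$ | $\gamma>1/4$ |
| $\alpha=1,\ \beta=1$ | $1+\gamma$ | $\gamma>1/2$ |

On the cube, the conditions of Viel et al. (2025) can therefore be weakened in either of two ways without losing their rate. The Hölder exponent of $f$ can be lowered from $1$ to $1/3$, and no further. Alternatively, for Lipschitz $f$ and $p$, a bounded continuous gradient of $m$ is sufficient.

## 3 Least favorable cases

Four cases account for the four terms in $s$. In Cases 1 to 3, all functions depend on $x$ through $\theta=\lambda x_1$. The frequency $\lambda$ is a multiple of $2\pi$ of order $1/h$, selected in the Appendix according to the weights. The amplitude is $\epsilon=c_0\lambda^{-\eta}$ for a small constant $c_0$. Version (i) is used when $\gamma\le\beta$, and version (ii) when $\beta<\gamma$.

The first case has a profile that rises steeply and falls gently. It yields the order $h^{1+3\eta}$.

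$$\text{Case 1}\ \begin{cases}m(x)=x_1,\qquad \psi(\theta)=\sin\theta+\tfrac12\sin2\theta,\\ \text{(i) } f=1+\epsilon\psi,\quad p=1/2,\\ \text{(ii) } f=1,\quad p=(1+\epsilon\psi)/2.\end{cases}$$

In the second case the density and the propensity score oscillate out of phase. It yields the order $h^{1+\beta+\gamma}$.

$$\text{Case 2}\ \begin{cases}m(x)=x_1,\qquad \psi(\theta)=\sin\theta,\qquad a=c_0\lambda^{-\max(\beta,\gamma)},\\ \text{(i) } f=(1+\tfrac a2\cos\theta)(1+\epsilon\psi),\quad p=1/(2+a\cos\theta),\\ \text{(ii) } f=1+\tfrac a2\cos\theta,\quad p=(1+\epsilon\psi)/(2+a\cos\theta).\end{cases}$$

In the third case the regression function oscillates together with the density of the respondents. It yields the order $h^{\alpha+\eta}$.

$$\text{Case 3}\ \begin{cases}m(x)=a\lambda^{-1}\sin\theta,\qquad \psi(\theta)=\sin\theta,\qquad a=c_0\lambda^{1-\alpha},\\ \text{(i) } f=1+\epsilon\psi,\quad p=1/2,\\ \text{(ii) } f=1,\quad p=(1+\epsilon\psi)/2.\end{cases}$$

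These three orders are obtained up to an error $O(h^2)$. The last case is smooth, and gives the known order $h^2$ for decreasing nonnegative weights. Here $\nabla^2$ is the Laplacian.

$$\text{Case 4}\ \begin{cases}m=c_0m_0,\quad m_0\ne0\text{ infinitely differentiable and supported in }[1/4,3/4]^d,\\ f=1+\nabla^2m,\quad p=1/(2f).\end{cases}$$

Every $f$ above integrates to one. A fixed trigonometric polynomial in $\lambda x_1$ has $\eta$-Hölder constant $O(\lambda^\eta)$, and likewise for the other exponents. Hence the populations belong to $\mathcal P$ when $c_0$ is small and $Y-m(X)$ is an independent standard normal variable.

## 4 A fixed population

A lower bound over a class does not by itself contradict a limit theorem for each member of the class. A fixed counterexample is obtained by placing copies of Case 1, with increasing frequencies, on disjoint slabs.

**Theorem 3** *Let $d\ge3$ and $0<\eta<\min\{1/3,(d-2)/6\}$. Take any sequence of weights satisfying* (1.3) *with fixed $A$ and $K/n\to0$. Let $m(x)=x_1$, with independent standard normal errors. There is a differentiable $\eta$-Hölder function $\varphi$ on $[0,1]$, with $|\varphi|\le1/2$ and $\int\varphi=0$, such that in each of the two populations*

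$$\text{(i) } f(x)=1+\varphi(x_1),\ \ p(x)=\tfrac12,\qquad\text{(ii) } f(x)=1,\ \ p(x)=\tfrac12\{1+\varphi(x_1)\},$$

*$\sqrt n\,|\mu_w-\mu|\to\infty$ in probability along a subsequence.*

In population (i) the responses are missing completely at random, and the plain average of the observed responses is root-$n$ consistent. The failure is thus caused by the imputation itself. It occurs already for $d=3$, where the rate of Viel et al. (2025) makes the discrepancy negligible for fixed $K$ and Lipschitz densities.

## 5 Discussion

NN imputation is less sensitive to the covariate density than earlier sufficient conditions suggest. For a smooth regression function and propensity score, one third of a derivative gives the same bias order as a full derivative. Some smoothness is nevertheless necessary, and weights satisfying (1.3) cannot replace it. There is no conflict with the simulations of Ning and Cheng (2010, Sect. 3), which use a scalar covariate and only a few discontinuities.

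The lower bounds concern the estimators (1.2), and are not minimax bounds over all estimators. Weights that use the positions of the neighbors can avoid smoothness conditions on the density, as in the local polynomial matching of Holzmann and Meister (2024). Whether the logarithm is needed for borderline exponents is not settled here. The corresponding exponents for the kernel and inverse weighting estimators also remain to be found.

## Appendix: Proofs

### A.1 Reduction to balls of fixed mass

Extend $f$ and $p$ to $\mathbb R^d$ with the same bounds and Hölder constants, for instance by composition with the projection onto $Q$. For the populations of Sects. 3 and 4, use the defining formulas as the extension. Put $g=pf$ and $q=f-g$. Then $g$ is $\eta$-Hölder and $B^{-2}\le g\le B$.

Let $v(r)$ be the volume of a ball of radius $r$, and let $\bar\varphi_r(x)$ be the average of a function $\varphi$ over the ball of radius $r$ about $x$. For $0<u\le1$, put $\rho=u^{1/d}$ and define $R=R(x)$ by $v(R)\bar g_R(x)=u$. Then $c\rho\le R\le C_0\rho$ for a constant $C_0\ge1$. Define

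$$b(u)=\int_Qq(x)\Big[\frac1u\int_{|z|\le R(x)}\{m(x+z)-m(x)\}g(x+z)\,dz\Big]dx.\tag{A.1}$$

Put $\pi_k=k(w_k-w_{k+1})$. Then $\mu_w$ is the linear combination of the ordinary $k$-NN estimators with coefficients $\pi_k$, and

$$\sum_k\pi_k=1,\qquad\sum_k|\pi_k|\le A,\qquad\sum_k|\pi_k|/k\le A/K.\tag{A.2}$$

Let $\nu$ be the signed measure $\sum_k\pi_k\,\mathrm{Beta}(k+1,n-1-k)$. The $k$th beta law has inverse moment $(n-1)/k$ and second moment at most $6K^2/n^2$. Hence

$$\int d\nu=1,\qquad\int(u/h^d)^j\,|\nu|(du)\le C\quad(-1\le j\le2).\tag{A.3}$$

**Lemma 1** *Uniformly over $\mathcal P$, $ET_n=\int b\,d\nu+O(h^2)$. In Case* 4 *the error is $O(h^3)$.*

*Proof* Fix a nonrespondent at $x$ and attach a number to each of the other $n-1$ units. A respondent $j$ receives the integral of $g$ over $\{y\in Q:|y-x|\le|X_j-x|\}$. A nonrespondent receives an independent uniform number on $(\int_Qg,1)$. These numbers are independent and uniform on $(0,1)$, so the $(k+1)$th smallest has the $k$th beta law. Condition on its value $u$.

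If $x$ is farther than $C_0\rho$ from the boundary of $Q$, the $k$ nearest respondents, taken in random order, are independent with density $g/u$ on the ball of radius $R(x)$. The conditional mean of their average discrepancy is then the bracket in (A.1).

The remaining points $x$ have volume $O(\rho)$, and for them both the bracket and the conditional mean are $O(\rho)$. Indeed, if $u\le\int_Qg$, the neighbors lie within $C\rho$ of $x$, because a ball of radius $r\le\sqrt d$ centered in $Q$ meets $Q$ in volume at least $cr^d$. If $u>\int_Qg\ge1/B$, then $\rho\ge c$ and boundedness suffices.

The total error given $u$ is therefore $O(\rho^2)$. In Case 4 it vanishes for small $\rho$, and so is $O(\rho^3)$. Integration using (A.3) completes the proof. ∎

### A.2 Two integral estimates

Let $Z$ and $S$ be independent and uniform on the unit ball and the unit sphere, respectively. For continuous $\varphi$, the divergence theorem gives

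$$\nabla\bar\varphi_r(x)=\frac dr\,E\{S\varphi(x+rS)\}.\tag{A.4}$$

Since $ES=0$, this gradient is $O(r^{a-1})$ when $\varphi$ is $a$-Hölder. For a bounded measurable function $\Gamma$ vanishing outside $Q$, put

$$\omega(\Gamma,\ell)=\sup_{|z|\le\ell}\int_{\mathbb R^d}|\Gamma(x+z)-\Gamma(x)|\,dx.$$

Part (a) below is a version of the inequality of Young (1936). Part (b) is modeled on the cubic estimate of Constantin et al. (1994), which gives the exponent $1/3$ in the conservation of energy for Euler's equation.

**Lemma 2** *Let $0<r\le1$.*

(a) *Let $H$ be continuously differentiable and $a$-Hölder with constant one, where $0\le a\le1$, and let $|\nabla H|\le r^{a-1}$. Then*

$$\Big|\int\Gamma\,\nabla H\Big|\le C\Big\{\|\Gamma\|_\infty+\int_r^2\ell^{a-2}\omega(\Gamma,\ell)\,d\ell\Big\}.$$

(b) *If $\eta>0$, then $\big|\int\Gamma\,(g-\bar g_r)\nabla\bar g_r\big|\le Cr^{2\eta-1}\omega(\Gamma,r)$.*

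*Proof* (a) Put $J(\ell)=\int\bar\Gamma_\ell\nabla\bar H_\ell$, with no averaging when $\ell=0$. Ball averages are symmetric operators which commute with each other and with $\nabla$. Thus

$$J(\ell)-J(\ell')=\int(\bar\Gamma_\ell-\bar\Gamma_{\ell'})\,\nabla(\bar H_\ell+\bar H_{\ell'}).$$

By (A.4) and $\omega(\Gamma,2\ell)\le2\omega(\Gamma,\ell)$,

$$|J(0)-J(r)|\le Cr^{a-1}\omega(\Gamma,r),\qquad|J(\ell)-J(2\ell)|\le C\ell^{a-1}\omega(\Gamma,\ell).$$

Sum along $r,2r,4r,\dots$ until the radius lies in $(1,2]$, where $|J|\le C\|\Gamma\|_\infty$. Since $\omega$ is increasing in $\ell$, the sum is bounded by a multiple of the stated integral.

(b) With $z=rZ$ and $y=rS$, put

$$\Delta_1(x)=g(x+z)-g(x),\qquad\Delta_2(x)=g(x+y)-g(x-y).$$

By (A.4) and the symmetry of $Z$ and $S$,

$$(g-\bar g_r)(x)\nabla\bar g_r(x)=\frac d{4r}E\big[S\{\Delta_1(x-z)-\Delta_1(x)\}\Delta_2(x)\big].$$

Let $P_1(x)=\Delta_1(x)\Delta_2(x+z)$ and $P_2(x)=\Delta_1(x)\Delta_1(x+y)$. Both are $O(r^{2\eta})$. The relation $\Delta_2(x+z)-\Delta_2(x)=\Delta_1(x+y)-\Delta_1(x-y)$ gives the identity

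$$\{\Delta_1(x-z)-\Delta_1(x)\}\Delta_2(x)=\{P_1(x-z)-P_1(x)\}+\{P_2(x)-P_2(x-y)\}.$$

Multiply by $\Gamma$, integrate, and transfer the two translations to $\Gamma$. ∎

### A.3 Proof of the upper bound in Theorem 1

By Lemma 1 and (A.3), it suffices to prove $|b(u)|\le C\rho^s$, with a factor $\log(2/\rho)$ for borderline exponents. The bound $|b(u)|\le C\rho$ is immediate, so assume $\eta>0$ and $C_0\rho\le1$. Put

$$I(\rho)=\rho^2\int_\rho^2\ell^{t-3}\,d\ell.$$

This has order $\rho^{\min(t,2)}$ when $t\ne2$, and equals $\rho^2\log(2/\rho)$ when $t=2$.

The mass $v(r)\bar g_r(x)$ has derivative at least $cr^{d-1}$ in $r$, and is $\eta$-Hölder in $x$ with constant $Cr^d$. Hence $|R(x)-R(x')|\le C\rho|x-x'|^\eta$. For a bounded $a$-Hölder function $\chi$ with $0\le a\le1$, define

$$\Gamma^r_\chi(x)=\chi(x)\,1\{x\in Q,\ r\le R(x)\}.$$

A translation of length at most $\ell$ changes $1\{r\le R(x)\}$ only where $|R(x)-r|\le C\rho\ell^\eta$. It changes the indicator of $Q$ on a set of volume $O(\ell)$. Fubini's theorem therefore gives

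$$\int_0^{C_0\rho}\omega(\Gamma^r_\chi,\ell)\,dr\le C\rho(\ell^a+\ell^\eta),\qquad0<\ell\le2.\tag{A.5}$$

In (A.1), write $g(x+z)=\bar g_R(x)+\{g(x+z)-\bar g_R(x)\}$. The second summand is $O(\rho^\eta)$. In its contribution, replace $m(x+z)-m(x)$ by $\nabla m(x)\cdot z$, with error $O(\rho^\alpha)$. By (A.4),

$$\int_{|z|\le R}z\,g(x+z)\,dz=\int_0^Rr\,v(r)\nabla\bar g_r(x)\,dr.$$

It follows that $b(u)=b_1+b_2+O(\rho^{\alpha+\eta})$, where

$$b_1=\int_Qq(x)\{\bar m_{R(x)}(x)-m(x)\}\,dx,\qquad b_2=\frac1u\int_Q\int_0^{R(x)}r\,v(r)\,q\,\nabla m\cdot\nabla\bar g_r\,dr\,dx.\tag{A.6}$$

*The term $b_1$.* Define the vector field $H^r(x)=\frac12E\{(1-|Z|^2)\nabla m(x+rZ)\}$. Differentiating its convolution kernel gives

$$\partial_jH^r_i(x)=r^{-1}E\{Z_j\,\partial_im(x+rZ)\}.$$

Thus $H^r$ is bounded and $(\alpha-1)$-Hölder, its derivatives are $O(r^{\alpha-2})$, and $\partial_r\bar m_r=r\operatorname{div}H^r$. Consequently

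$$b_1=\int_0^{C_0\rho}r\int\Gamma^r_q\operatorname{div}H^r\,dx\,dr.\tag{A.7}$$

Apply Lemma 2(a) to each coordinate of $H^r$, and then use (A.5). Since $\alpha+\eta>1$ and $\alpha+\eta\ge t$,

$$|b_1|\le C\rho^2+C\rho\int_0^2\min(\ell,\rho)\,\ell^{\alpha+\eta-3}\,d\ell\le CI(\rho).$$

*The term $b_2$.* Write $q=\chi_0+\chi_1g$, where

$$(\chi_0,\chi_1)=\begin{cases}(0,\ 1/p-1),&\gamma\le\beta,\\ (f,\ -1),&\beta<\gamma.\end{cases}$$

The coefficients involve only the smoother of $f$ and $p$. Hence $\chi_0\nabla m$ and $\chi_1\nabla m$ are bounded and Hölder with exponent

$$\eta'=\min\{\alpha-1,\max(\beta,\gamma)\}=t-1-\eta.$$

Split $b_2$ according to

$$q=\chi_0+\chi_1\bar g_r+\chi_1(g-\bar g_r).\tag{A.8}$$

The first two parts involve exact gradients. For $j=0,1$, put

$$H_j(x)=\frac1{(j+1)u\rho^2}\int_0^{C_0\rho}r\,v(r)\min\{\bar g_r(x),u/v(r)\}^{j+1}\,dr.$$

Since $\bar g_r(x)<u/v(r)$ precisely when $r<R(x)$,

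$$\nabla H_j(x)=\frac1{u\rho^2}\int_0^{R(x)}r\,v(r)\,\bar g_r(x)^j\,\nabla\bar g_r(x)\,dr.$$

For $j=0$, this is in effect the gradient formula for the squared distance to a measure of Chazal et al. (2011). Each $H_j$ is $\eta$-Hölder with constant $C$, and $|\nabla H_j|\le C\rho^{\eta-1}$. The first two parts of $b_2$ equal

$$\rho^2\sum_{j=0}^1\int_Q\chi_j\nabla m\cdot\nabla H_j.\tag{A.9}$$

The coordinates of $1_Q\chi_j\nabla m$ have modulus $\omega(\cdot,\ell)\le C\ell^{\eta'}$. Lemma 2(a), with $r=\rho$ and $a=\eta$, bounds (A.9) by $CI(\rho)$.

For the third part of (A.8), apply Lemma 2(b) to $\Gamma^r_\chi$ with $\chi=\chi_1\partial_im$, and use (A.5) with $\ell=C_0\rho$. Since $v(r)/u\le C$, this part is at most

$$C\rho^{1+2\eta}(\rho^{\eta'}+\rho^\eta)\le C(\rho^t+\rho^{1+3\eta}).$$

Altogether, $|b(u)|\le C\{I(\rho)+\rho^{1+3\eta}\}$.

This is the required bound, except that the logarithm must be removed when $\eta=1$. In that case $\nabla\bar g_r$ is bounded, so $b_2=O(\rho^2)$. Transferring difference quotients to $\Gamma^r_q$ bounds the inner integral in (A.7) by $C\liminf_{\ell\to0}\omega(\Gamma^r_q,\ell)/\ell$. Fatou's lemma and (A.5) then give $b_1=O(\rho^2)$. This proves (2.2). ∎

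### A.4 Proof of the lower bound in Theorem 1

Put $\kappa(\tau)=E\cos(\tau Z_1)$ and $\kappa_0(\tau)=E\cos(\tau S_1)$. These normalized Bessel functions have bounded derivatives of every order, and satisfy the standard relations

$$\tau\kappa'=d(\kappa_0-\kappa),\qquad\kappa_0'=-\tau\kappa/d,\qquad|\kappa(\tau)|\le C\tau^{-(d+1)/2}.\tag{A.10}$$

In Cases 1 to 3, $g=(1+\epsilon\psi)/2$ and $\bar g_r=(1+\epsilon\psi_r)/2$, where $\psi_r$ is obtained from $\psi$ by multiplying $\sin j\theta$ by $\kappa(j\lambda r)$. Define $r_u$ by $v(r_u)=2u$, and put $\tau=\lambda r_u$. The radius $R$ solves $R=r_u(1+\epsilon\psi_R)^{-1/d}$. Since $\tau\kappa'(\tau)$ is bounded,

$$R=r_u\{1-\epsilon\psi_{r_u}(\theta)/d+O(\epsilon^2)\}\tag{A.11}$$

uniformly in $u$, $\lambda$ and $\theta$. It will be shown that

$$b(u)=\frac M\lambda\big[\Psi(\tau)+O\{\epsilon(1+\tau^2)\}\big],\tag{A.12}$$

with $M$ and $\Psi$ as in Table 2. Angle brackets denote the average over a period in $\theta$, which equals the integral over $Q$.

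**Table 2** Leading terms in (A.12)

| Case | $M$ | $\Psi(\tau)$ |
|---|---|---|
| 1 | $\mp\epsilon^3/(16d)$ | $\tau^2\kappa(\tau)\{\kappa(\tau)-\kappa(2\tau)\}$ |
| 2 | $a\epsilon/4$ | $-\tau\kappa'(\tau)$ |
| 3(i) | $a\epsilon/4$ | $\kappa(\tau)\{1-\kappa_0(\tau)\}$ |
| 3(ii) | $a\epsilon/4$ | $2-\kappa(\tau)-\kappa(\tau)\kappa_0(\tau)$ |

Upper and lower signs refer to versions (i) and (ii).

*Case 1.* Since $m$ is linear, $b(u)=b_2$ exactly. Also $q=g$ or $q=1-g$, so the fields $\chi_j\nabla m$ are constant, and (A.9) vanishes by periodicity. What remains is

$$b(u)=\pm\frac{\epsilon^2\lambda}{4u}\Big\langle\int_0^R\Lambda(r,\theta)\,dr\Big\rangle,\qquad\Lambda=r\,v(r)(\psi-\psi_r)\psi_r',$$

where the prime denotes differentiation in $\theta$. The function $\Lambda$ is odd in $\theta$, so its integral up to $r_u$ has average zero. Moreover, $|\Lambda|+r|\partial_r\Lambda|\le Cr\,v(r)$. By (A.11),

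$$\Big\langle\int_0^R\Lambda\,dr\Big\rangle=-\frac{2\epsilon ur_u^2}d\big\langle(\psi-\psi_{r_u})\psi_{r_u}\psi_{r_u}'\big\rangle+O(\epsilon^2ur_u^2).$$

Now $\langle\psi_{r_u}^2\psi_{r_u}'\rangle=0$, while

$$\langle\psi\,\psi_{r_u}\psi_{r_u}'\rangle=-\tfrac12\big\langle(\cos\theta+\cos2\theta)\psi_{r_u}^2\big\rangle=\tfrac18\kappa(\tau)\{\kappa(\tau)-\kappa(2\tau)\}.$$

This gives (A.12).

*Case 2.* The bracket in (A.1) equals

$$-\frac{v(R)}{2u}\,\epsilon R\,\kappa'(\lambda R)\cos\theta=\frac\epsilon\lambda\cos\theta\,\big[\Psi(\tau)+O\{\epsilon(1+\tau^2)\}\big].$$

Since $R$ depends on $\theta$ only through $\sin\theta$, the left side is orthogonal to every function of $\sin\theta$. In the two versions, $q=g+ag\cos\theta$ and $q=1-g+\frac a2\cos\theta$. Only the terms containing $a$ contribute, and (A.12) follows from $\langle\cos^2\theta\rangle=1/2$.

*Case 3.* The bracket in (A.1) is $a/\lambda$ times

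$$\frac{\kappa(\lambda R)\sin\theta+\frac\epsilon2\{1-\kappa(2\lambda R)\cos2\theta\}}{1+\epsilon\kappa(\lambda R)\sin\theta}-\sin\theta.$$

By (A.11) and the first relation in (A.10), this equals

$$\{\kappa(\tau)-1\}\sin\theta+\epsilon\big\{\tfrac12-\tfrac12\kappa(2\tau)\cos2\theta-\kappa(\tau)\kappa_0(\tau)\sin^2\theta\big\}+O\{\epsilon^2(1+\tau^2)\}.$$

Multiply by $q=(1\pm\epsilon\sin\theta)/2$ and average. The leading term is $\frac\epsilon4\{\pm(\kappa-1)+1-\kappa\kappa_0\}$, which gives (A.12).

*Choice of the frequency.* It remains to show that the weights cannot cancel the leading term at all frequencies. Put

$$F(\xi)=\int\Psi(\xi r_u/h)\,\nu(du),\qquad N(y)=\int_0^y\Psi(\tau)\,\frac{d\tau}\tau.$$

For the first three rows of Table 2, $N$ has a finite positive limit at infinity.

- In Case 1, $\int_0^\infty\tau\kappa^2\,d\tau$ is finite by (A.10), since $d\ge2$. The Cauchy–Schwarz inequality bounds $\int_0^\infty\tau|\kappa(\tau)\kappa(2\tau)|\,d\tau$ by half of that integral.
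- In Case 2, $N(\infty)=\kappa(0)=1$.
- In Case 3(i), (A.10) gives $\Psi/\tau=\frac d2\tau^{-2}\{(1-\kappa_0)^2\}'$. Hence $N(\infty)=d\int_0^\infty\tau^{-3}(1-\kappa_0)^2\,d\tau$.

By (A.3), the images of the measures $|\nu|$ under $u\mapsto r_u/h$ have bounded mass and are uniformly tight on $(0,\infty)$. Since $N$ is bounded and continuous with $N(0)=0$, and $\int d\nu=1$,

$$\int_{1/L}^LF(\xi)\frac{d\xi}\xi=\int\Big\{N\Big(\frac{Lr_u}h\Big)-N\Big(\frac{r_u}{Lh}\Big)\Big\}\nu(du)\longrightarrow N(\infty)$$

as $L\to\infty$, uniformly in $n$, $K$ and the weights. In Case 3(ii), $\Psi$ is bounded and tends to $2$, so $F(L)\to2$ with the same uniformity.

In every case there are thus constants $L$ and $c_1>0$ such that $|F(\xi)|\ge2c_1$ for some $\xi\in[1/L,L]$. By (A.3) and $|\Psi'(\tau)|\le C(1+\tau^2)$, the derivative of $F$ is bounded on $[0,2L]$. For small $h$, a multiple $\lambda$ of $2\pi$ can therefore be chosen with $1/(2L)\le\lambda h\le2L$ and $|F(\lambda h)|\ge c_1$. Integrating (A.12) gives

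$$\Big|\int b\,d\nu\Big|\ge\frac{|M|}\lambda(c_1-C\epsilon)\ge c|M|h,\tag{A.13}$$

once $c_0$ has been fixed sufficiently small.

In Cases 1, 2 and 3, $|M|h$ has order $h^{1+3\eta}$, $h^{1+\beta+\gamma}$ and $h^{\alpha+\eta}$, respectively. If $s<2$, the largest of these is $h^s$, which dominates the error in Lemma 1. This proves (2.3) for $s<2$.

Finally, let $w_1\ge\dots\ge w_K\ge0$, so that $\nu$ is a probability measure. In Case 4, $g=1/2$ and $q=1/2+\nabla^2m$. Taylor's formula and $\int\nabla^2m=0$ give

$$b(u)=\int_Qq\,(\bar m_{r_u}-m)=\frac{r_u^2}{2(d+2)}\int(\nabla^2m)^2+O(r_u^3).$$

By Jensen's inequality and (A.3), $\int u^{2/d}d\nu\ge(\int u^{-1}d\nu)^{-2/d}\ge ch^2$. Lemma 1 yields $ET_n\ge ch^2-Ch^3$, which proves (2.3) for $s=2$. ∎

### A.5 Proof of Theorem 2

Let $D_i$ be the distance from $X_i$ to its $K$th nearest respondent among the units other than $1$ and $i$, with $D_i=\sqrt d$ if there is no such respondent. Condition on the covariates of at most three units, including units $1$ and $i$. For $r\le\sqrt d$, the number of remaining respondents within $r$ of $X_i$ is binomial with mean at least $cK(r/h)^d$. Chernoff's inequality gives the conditional bound

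$$P(D_i\ge r)\le C\exp\{-c(r/h)^d\}.$$

For $i\ge2$, put $W_i=(1+D_i/h)\,1\{|X_i-X_1|\le D_i\}$. The conditional second moment of $W_i$ is at most $C\exp(-c|X_i-X_1|/h)$. Since $f$ is bounded, $EW_i^2\le Ch^d$. The conditional Cauchy–Schwarz inequality likewise gives $EW_iW_j\le Ch^{2d}$ for $i\ne j$. Therefore $W=K^{-1}\sum_{i\ge2}W_i$ satisfies $EW^2\le C$.

Delete unit $1$ from the sum $nT_n$. If it is a nonrespondent, the sum changes by at most $CD_1$. If it is a respondent, the $k$-NN average for unit $i$ changes only when $|X_i-X_1|\le D_i$, and then by at most $CD_i/k$. By (A.2), the total change is at most $ChW$. The inequality of Efron and Stein (1981) bounds the variance of the sum by $n$ times the mean squared change. Hence $\operatorname{Var}(T_n)\le Ch^2/n$.

Let $L_j$ be the total weight that the nonrespondents give to respondent $j$. Then

$$\mu_w=\frac1n\sum_im(X_i)+T_n+\frac1n\sum_j\delta_j(1+L_j)\{Y_j-m(X_j)\}.$$

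Given all covariates and response indicators, the terms of the last sum are independent and centered. Since $|w_k|\le A/K$, it follows that $|L_1|\le AW$. This proves (2.4).

With probability at least $1/2$ there are at least $K$ respondents, and then $\sum_j\delta_j(1+L_j)=n$. If $\operatorname{Var}(Y\mid X)=1$, the Cauchy–Schwarz inequality shows that the conditional variance of $\mu_w$ is at least $1/n$ on this event. The remaining assertions now follow from (2.4) and Theorem 1. ∎

### A.6 Proof of Theorem 3

Let $I_j=(1-2^{1-j},1-2^{-j})$, $j\ge1$, with midpoint $y_j$. Sample sizes $1=n_0<n_1<\cdots$ will be chosen recursively. Let $\psi$, $\lambda_j$ and $\epsilon_j$ be those of Case 1 at sample size $n_j$. The same choices serve for both versions, since they share the function $\Psi$. Require $\lambda_j\ge2^{j+2}$, and put

$$\varphi_j(y)=\epsilon_j\zeta_j(y)\,\psi\{\lambda_j(y-y_j)\},\qquad\varphi=\sum_j\varphi_j.$$

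Here $0\le\zeta_j\le1$ is a smooth function with compact support in $I_j$, symmetric about $y_j$, equal to one except within $1/\lambda_j$ of the endpoints, and satisfying $|\zeta_j'|\le2\lambda_j$.

Each $\varphi_j$ integrates to zero because $\psi$ is odd. Its supremum and its $\eta$-Hölder constant are $O(c_0)$. The supports are disjoint, so the same bounds hold for $\varphi$ and for its partial sums.

Consider either population with $\varphi$ replaced by $\varphi_1+\dots+\varphi_j$, at sample size $n_j$. Let $C_j$ be one plus the Lipschitz constant of $\varphi_1+\dots+\varphi_{j-1}$. It does not depend on $n_j$.

The integrand of (A.1) at $x$ is $O(\rho)$, and depends only on $f$ and $p$ within $C_0\rho$ of $x$. If $x_1$ is farther than $C_0\rho$ from $I_j$, the integrand is $O(C_j\rho^2)$. If $x_1$ is in $I_j$ and farther than $C_0\rho+1/\lambda_j$ from the endpoints, it is a translate of the periodic integrand of Case 1. Thus $b(u)$ equals $2^{-j}$ times its value in Case 1, up to $O(C_j\rho^2+\rho h)$. By (A.13) and Lemma 1,

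$$|ET_{n_j}|\ge c\,2^{-j}h^{1+3\eta}-CC_jh^2.$$

Now $1+3\eta<\min(2,d/2)$, $h\ge n^{-1/d}$, and $h\to0$. Hence $n_j$ can be taken so large that

$$\sqrt{n_j}\,|ET_{n_j}|\ge2j,\qquad\epsilon_j\le4^{-j}/n_{j-1}.$$

By (2.4) and Chebyshev's inequality, the event $\sqrt{n_j}\,|\mu_w-\mu|\le j$ has probability $O(j^{-2})$ in this truncated population.

Passing from the partial sum to $\varphi$ changes the law of the sample of size $n_j$ by at most $Cn_j\sup_{i>j}\epsilon_i=O(4^{-j})$ in total variation. It changes $\mu$ by $O(4^{-j}/n_j)$. The asserted divergence follows.

Finally, $\varphi$ is smooth on $[0,1)$, and $\epsilon_j\le4^{-j}$ gives $\varphi(y)=O\{(1-y)^2\}$. So $\varphi$ is also differentiable at $1$. ∎
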